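\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newcommand{\p}{\mathfrak{p}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\g}{\bm{g}}
\newcommand{\z}{\bm{z}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\diag}{diag}

\title{On the Optimal Convergence Rate of Vanilla Adam under Heavy-Tailed Noise and H\"older Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How fast Adam can converge without clipping when the gradient noise has infinite variance is a basic question in stochastic optimization. Oowada and Iiduka recently obtained a rate for $\h$-H\"older smooth objectives and noise with a bounded $\p$-th moment, assuming bounded gradients and $1+\h\le\p$. We remove both assumptions and find the optimal rate. For every $\p\in(1,2]$, every $\h\in(0,1]$ and every prescribed stabilization constant $\epsilon>0$, a deterministic schedule that periodically restarts the moment estimates makes vanilla Adam reach an expected squared gradient norm of order $K^{-\theta}$ in $K$ steps, where $2/\theta=(1+\h)/\h+\p/(\p-1)$. A horizon-free version loses only a logarithmic factor, and its gradients tend to zero almost surely and in mean square. We prove a matching lower bound for all zero-respecting methods, including Adam with any schedule, by constructing a zero-chain whose H\"older constant is independent of its length. We also improve the exponent of Oowada and Iiduka for their own monotone schedule.
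\end{abstract}

\section{Introduction}
Adam \citep{kingma} divides a moving average of stochastic gradients by the square root of a moving average of their squares. This division limits the effect of a single very large sample. It is one proposed reason why Adam outperforms stochastic gradient descent (SGD) when the noise is heavy-tailed \citep{zhang}. Such noise is usually modeled by a bound on its $\p$-th moment for some $\p\in(1,2]$.

The same division also causes a difficulty. To suppress only samples larger than $\tau$, Adam needs $1-\beta_2\approx\tau^{-2}$, and it then remembers each sample for about $\tau^2$ steps. Samples of size $\tau$ can arrive every $\tau^{\p}$ steps. When $\p<2$, they accumulate in the denominator and slow the method down. We avoid this by discarding the moment estimates every $\tau^{\p}$ steps. The algorithm itself is unchanged, since discarding the estimates amounts to setting both momentum parameters to zero for one step. For objectives with an $\h$-H\"older gradient, the resulting rate has the exponent
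\[
\theta:=\frac{2\h(\p-1)}{(1+\h)(\p-1)+\h\p},\qquad\text{that is,}\qquad \frac2\theta=\frac{1+\h}{\h}+\frac{\p}{\p-1}.
\]

\subsection{Related Works and Contributions}
\begin{table}[ht]
\footnotesize\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|c|}
\hline
Reference & Range & Bounded $\nabla f$ & Schedule & Rate\\ \hline
\citet{oowada} & $1+\h\le\p$ & Yes & Monotone & $O\big((K^{-\h/(1+\h)}\log K)^{\p/(1+\p)}\big)$\\ \hline
 & $\h=1,\ \p\le\frac65$ & & & $\Theta(1)$\\
\citet{jin} & $\h=1,\ \frac65<\p<\frac43$ & No & $\beta_2=1-\frac1K$ & $\Theta(K^{3/\p-5/2})$\\
 & $\h=1,\ \frac43\le\p<2$ & & & $\Theta(K^{1/\p-1}\sqrt{\log K})$\\ \hline
Corollary \ref{cor:restart} & All $\h,\p$ & No & Restarts & $O(K^{-\theta})$\\ \hline
Corollary \ref{cor:mono} & $1+\h\le\p$ & Yes & Monotone & $O(K^{-\h/(1+\h)}\log K)$\\ \hline
Corollary \ref{cor:mono} & $1+\h>\p$ & Yes & Monotone & $O(K^{r-1})$, any $r\in(1/\p,1)$\\ \hline
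Theorem \ref{thm:lower} & All $\h,\p$ & No & Any & $\Omega(K^{-\theta})$\\ \hline
\end{tabular}
\caption{Rates for the expected squared gradient norm of Adam with a fixed scalar $\epsilon$.}\label{tab}
\end{table}

\textbf{Adam under heavy-tailed noise.} Our starting point is Theorem 1 of \citet{oowada}, whose best rate appears in Table \ref{tab}. Their condition $1+\h\le\p$ excludes Lipschitz smoothness combined with infinite variance. Where the condition holds, $\theta\ge\h/(1+\h)$, which is strictly larger than their exponent. For example, at $(\h,\p)=(1/2,3/2)$ the exponent rises from $1/5$ to $1/3$. For nonsmooth objectives, \citet{liu} and \citet{pang} treat unclipped Adam with randomly scaled learning rates when $\p>4/3$.

For $\h=1$, \citet{jin} determine the exact rate of Adam with fixed $\beta_1$, $\beta_2=1-1/K$ and the best constant learning rate. That rate is suboptimal for every $\p<2$ and does not vanish for $\p\le6/5$. Our results show that a change of schedule removes both obstructions, under the same assumptions and criterion. \citet{kim} attain the optimal exponent of the case $\h=1$ by choosing a separate stabilization constant for each coordinate. Thus the exponent at $\h=1$ is already known for a form of Adam. What we add in that case is that any prescribed scalar $\epsilon$ suffices, in the squared norm and, up to logarithms, without a horizon.

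\textbf{Lower bounds.} For $\h=1$, the exponent $\theta=2(\p-1)/(3\p-2)$ is known to be optimal \citep{zhang,liuzhou}. The proofs combine the zero-chain of \citet{carmon} with the Bernoulli oracle of \citet{arjevani}. This chain does not give the sharp bound for $\h<1$, because its H\"older constant grows with its length. \citet{fatkhullin} prove a lower bound under H\"older smoothness that is specific to SGD. We know of no earlier sharp bound for general zero-respecting stochastic methods when $\h<1$.

\textbf{Origins of the techniques.} Resetting Adam's moments and then warming up the learning rate is used in practice by \citet{huang}, together with explicit clipping of spikes. Treating momentum as an estimate of the full gradient follows \citet{cutkosky} and \citet{guo}. Keeping the random denominator for large observations, as we do in Lemma \ref{lem:noise}, also appears in \citet{kim}. Theorem \ref{thm:mono} uses a predictable substitute for the denominator, in the manner of \citet{ward}.

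\textbf{Contributions.}
\begin{enumerate}
\item Optimal rate. For all $\h$ and $\p$, and without bounded gradients, vanilla Adam with restarts attains $O(K^{-\theta})$. A horizon-free schedule attains $O(K^{-\theta}\log^2K)$, and the gradient at its last iterate tends to zero (Theorem \ref{thm:restart} and Corollary \ref{cor:restart}).
\item Monotone schedules. For the best schedule of \citet{oowada}, we remove the power $\p/(1+\p)$ from the rate. Schedules of the same family also converge when $1+\h>\p$ (Theorem \ref{thm:mono} and Corollary \ref{cor:mono}).
\item Lower bound. No zero-respecting method improves on the exponent $\theta$ (Theorem \ref{thm:lower}).
\end{enumerate}

\section{Preliminary and Noise Conditions}
We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_{q}$ for the $\ell^{q}$ norm and $\odot$ for the coordinatewise product. The goal is to minimize the expected risk $f(\x)=\E_{\xi\sim\mathcal D}[F(\x;\xi)]$ over $\R^d$ from i.i.d.\ samples $\xi_1,\xi_2,\dots$. Let $\g_k:=\nabla F(\x_k;\xi_k)$ and $\z_k:=\g_k-\nabla f(\x_k)$, and let $\E_k$ denote expectation conditional on $\xi_1,\dots,\xi_{k-1}$. Algorithm \ref{algo} is the algorithm analyzed by \citet{oowada}.

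\begin{algorithm}[ht]
\caption{Vanilla Adam \citep{kingma}}\label{algo}
\begin{algorithmic}
\REQUIRE $\x_1\in\R^d$, $\alpha_k>0$, $\beta_{1,k},\beta_{2,k}\in[0,1)$, $\epsilon>0$, $\bm m_0=\bm v_0=\bm0$
\FOR{$k=1,2,\dots$}
\STATE $\bm m_k\gets\beta_{1,k}\bm m_{k-1}+(1-\beta_{1,k})\g_k$,\quad $\hat{\bm m}_k\gets\bm m_k/(1-\prod_{j\le k}\beta_{1,j})$
\STATE $\bm v_k\gets\beta_{2,k}\bm v_{k-1}+(1-\beta_{2,k})\g_k\odot\g_k$,\quad $\hat{\bm v}_k\gets\bm v_k/(1-\prod_{j\le k}\beta_{2,j})$
\STATE $H_k\gets\diag(\sqrt{\hat v_{k,i}}+\epsilon)$,\quad $\x_{k+1}\gets\x_k-\alpha_kH_k^{-1}\hat{\bm m}_k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{condition}
Let $\h\in(0,1]$, $\p\in(1,2]$ and $\Delta,L,G,\sigma>0$.
\begin{enumerate}[label=(C\arabic*)]
\item\label{c1} $f_\star:=\inf f$ is finite, and $f(\x_1)-f_\star\le\Delta$.
\item\label{c2} $\|\nabla f(\x)-\nabla f(\y)\|\le L\|\x-\y\|^{\h}$ for all $\x,\y\in\R^d$.
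\item\label{c3} $\|\nabla f(\x_k)\|\le G$ almost surely for all $k$.
\item\label{c4} $\E_k[\z_k]=\bm0$ for all $k$.
\item\label{c5} $\E_k[\|\z_k\|_{\p}^{\p}]\le\sigma^{\p}$ for all $k$.
\end{enumerate}
\end{condition}
The main theorem does not use \ref{c3}. Since $\|\z\|\le\|\z\|_{\p}\le d^{1/\p-1/2}\|\z\|$, condition \ref{c5} is equivalent to the usual Euclidean moment condition up to the value of $\sigma$. We assume neither symmetry of the noise nor independence of its coordinates.

Moving from $\x$ against the gradient by the distance $(\|\nabla f(\x)\|/(2L))^{1/\h}$ changes the gradient by at most half its norm. Hence \ref{c1} and \ref{c2} give
\begin{equation}\label{eq:self}
f(\x)-f_\star\ge L^{-1/\h}\big(\|\nabla f(\x)\|/2\big)^{(1+\h)/\h}.
\end{equation}

\section{Analysis for Expected Risk for All Tail and H\"older Indices}
\subsection{Restart Schedules}
Choose $n_t\in\N$, $\tau_t\in[n_t^{1/\p},n_t]$ and $\gamma_t>0$ for each $t\in\N$. Divide the steps into consecutive blocks $\mathcal K_1,\mathcal K_2,\dots$ of lengths $n_1,n_2,\dots$. If $k$ is the $j$-th step of $\mathcal K_t$, set
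\begin{equation}\label{eq:schedule}
\alpha_k=\frac{2\epsilon\gamma_t\,j}{n_t(n_t+1)},\qquad
\beta_{1,k}=1-\frac1j,\qquad
\beta_{2,k}=\begin{cases}0&(j=1),\\1-\tau_t^{-2}&(j\ge2).\end{cases}
\end{equation}
Every step uses one sample and has a positive learning rate. Put $B_0:=\epsilon+\sigma$ and $\zeta_t:=B_0\tau_t/n_t$. The accuracy of block $t$ is described by any $\delta_t>0$ such that
\begin{equation}\label{eq:delta}
L(32\gamma_t)^{\h}\le\delta_t^{1-\h},\qquad \frac{B_0^2\tau_t^{2-\p}}{n_t}\le\delta_t^2,\qquad \delta_t\le c\epsilon,
\end{equation}
where $c$ is the constant in the next theorem. Theorem \ref{thm:restart} and Corollary \ref{cor:restart} are proved in Appendix \ref{app:restart}.

\begin{theorem}\label{thm:restart}
There are absolute constants $c\in(0,1]$ and $C$ such that, under \ref{c1}, \ref{c2}, \ref{c4} and \ref{c5}, Algorithm \ref{algo} with any $\epsilon>0$ and the schedule \eqref{eq:schedule} has the following properties.
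\begin{enumerate}[label=1-(\roman*)]
\item\label{t1} Suppose \eqref{eq:delta} holds for $t\le T$. Let $\Gamma>0$ and $\kappa:=\big(B_0+(L\Gamma^{\h})^{1/(1+\h)}\big)/\epsilon$ satisfy
\begin{equation}\label{eq:Gamma}
\Gamma\ge\Delta,\qquad\Gamma\ge\sum_{t=1}^T\gamma_t\delta_t^2,\qquad\Gamma^2\ge d\kappa^3\sum_{t=1}^T\gamma_t^2\delta_t^2\zeta_t^2 .
\end{equation}
Then
\[
\sum_{t=1}^T\gamma_t\,\E\Big[\max_{k\in\mathcal K_t}\|\nabla f(\x_k)\|^2\Big]\le C\kappa\Gamma .
\]
\item\label{t2} Suppose \eqref{eq:delta} holds for all large $t$, $\sum_t\gamma_t=\infty$ and $\sum_t\gamma_t\delta_t^2<\infty$. Then the sum estimated in \ref{t1} stays bounded as $T\to\infty$. Moreover, $\nabla f(\x_k)\to\bm0$ almost surely and $\E[\|\nabla f(\x_k)\|^2]\to0$.
\end{enumerate}
\end{theorem}
Every sufficiently large $\Gamma$ satisfies \eqref{eq:Gamma}, because $\kappa^3=O(\Gamma^{3/2})$. If \ref{c3} holds, then \ref{t1} is also valid with $\kappa=(B_0+G)/\epsilon$ and without the last inequality in \eqref{eq:Gamma}. In that case $f_\star$ may be any constant lower bound for $f$ along the iterates, as in \citet{oowada}.

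\begin{corollary}\label{cor:restart}
Assume \ref{c1}, \ref{c2}, \ref{c4} and \ref{c5}, and use the schedule \eqref{eq:schedule}.
\begin{enumerate}[label=(\roman*)]
\item Given $K$, define
\[
\delta^2:=\Big(\frac{\Delta L^{1/\h}B_0^{\p/(\p-1)}}{K}\Big)^{\theta},\qquad
T_0:=\frac{\Delta L^{1/\h}}{\delta^{(1+\h)/\h}},\qquad
\kappa:=\frac{B_0+(L\Delta^{\h})^{1/(1+\h)}}{\epsilon}.
\]
Set $n_t=\lceil(B_0/\delta)^{\p/(\p-1)}\rceil$, $\tau_t=n_t^{1/\p}$ and $\gamma_t=\delta^{(1-\h)/\h}L^{-1/\h}/32$. If $K$ is large enough that $\delta\le c\epsilon$ and $T_0\ge d\kappa^3$, then
\[
\frac1K\sum_{k=1}^K\E[\|\nabla f(\x_k)\|^2]\le64C\kappa\delta^2=O(K^{-\theta}).
\]
\item Let $u_t:=t\log^2(t+2)$. Set $n_t=\lceil u_t^{\h\p/((1+\h)(\p-1))}\rceil$, $\tau_t=n_t^{1/\p}$ and $\gamma_t=\gamma_0u_t^{-(1-\h)/(1+\h)}$, where $\gamma_0>0$ is arbitrary if $\h<1$ and $\gamma_0\le1/(32L)$ if $\h=1$. Then the conclusions of \ref{t2} hold, and
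\[
\min_{1\le k\le K}\E[\|\nabla f(\x_k)\|^2]=O(K^{-\theta}\log^2K).
\]
\item For $n_t=\tau_t=t$ and $\gamma_t=1/t$, which involve no problem parameter, the conclusions of \ref{t2} hold.
\end{enumerate}
\end{corollary}

\subsection{Monotone Schedules}
We next return to schedules of the kind used by \citet{oowada}, and we keep their condition \ref{c3}. The proofs are in Appendix \ref{app:mono}.

\begin{theorem}\label{thm:mono}
Assume \ref{c1}--\ref{c5}. Let $\rho_k:=1-\beta_{2,k}$ be nonincreasing, with $\rho_1<1$ and $\sum_k\rho_k^{\p/2}<\infty$. Put $s_k:=\alpha_k/\sqrt{\rho_k}$ and
\[
\mathcal E_k:=s_k\big(\rho_k^{\p/2}+\beta_{1,k}\big)+s_k^{1+\h}\big(\rho_k^{\min\{\p,1+\h\}/2}+\beta_{1,k}\big).
\]
Then there is a constant $Q$, independent of $K$, such that Algorithm \ref{algo} satisfies
\[
\sum_{k=1}^K\alpha_k\E[\|\nabla f(\x_k)\|^2]\le Q\Big(1+\sum_{k=1}^K\mathcal E_k\Big).
\]
\end{theorem}

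\begin{corollary}\label{cor:mono}
Assume \ref{c1}--\ref{c5}. Let $\beta_{1,k}$ decay geometrically, and set $\alpha_k=\alpha_1k^{-r}$ and $\beta_{2,k}=1-\rho_1k^{-s}$ with $\rho_1\in(0,1)$. Then
\[
\min_{1\le k\le K}\E[\|\nabla f(\x_k)\|^2]=
\begin{cases}
O(K^{-\h/(1+\h)}\log K)&\text{if }1+\h\le\p,\ r=1/(1+\h),\ s>2r,\\
O(K^{r-1})&\text{if }1+\h>\p,\ r\in(1/\p,1),\ s=2r.
\end{cases}
\]
\end{corollary}
The first case is the schedule for which \citet{oowada} obtain their best rate. Their bound is the present one raised to the power $\p/(1+\p)$. When $\p=1+\h$, the exponent $\h/(1+\h)$ equals $\theta$.

\section{Lower Bound Under H\"older Smoothness}
Following \citet{carmon}, call a possibly randomized method \emph{zero-respecting} if $\x_1=\bm0$ and the support of $\x_{k+1}$ lies in the union of the supports of $\g_1,\dots,\g_k$. Algorithm \ref{algo} started at $\bm0$ is zero-respecting for every schedule, even with coordinatewise stabilization constants. So are SGD and its clipped and normalized variants. The following theorem is proved in Appendix \ref{app:lower}.

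\begin{theorem}\label{thm:lower}
For each $\h\in(0,1]$ there is $c_{\h}>0$ with the following property. For all $\p\in(1,2]$, $\Delta,L,\sigma>0$ and $d,K\in\N$, there is an expected risk on $\R^d$, with $F(\cdot;\xi)\in C^1(\R^d)$, that satisfies \ref{c1}, \ref{c2}, \ref{c4} and \ref{c5} and on which every zero-respecting method has
\[
\E\Big[\min_{1\le k\le K}\|\nabla f(\x_k)\|^2\Big]\ge c_{\h}\min\Big\{\Big(\frac{\Delta L^{1/\h}}{d}\Big)^{\frac{2\h}{1+\h}},\ \sigma^2\Big(\frac dK\Big)^{\frac{2(\p-1)}{\p}}\Big\}.
\]
\end{theorem}
To compare this with Corollary \ref{cor:restart}(i), let $K$ be large and take $d=\lfloor T_0/\kappa^3\rfloor$, a dimension in which the corollary applies. Since $K=T_0(B_0/\delta)^{\p/(\p-1)}$, the minimum above is at least $\sigma^2\delta^2/(2\kappa^3B_0^2)$. The two bounds therefore hold on the same problem class and both have order $K^{-\theta}$. If $\epsilon=\sigma\ge(L\Delta^{\h})^{1/(1+\h)}$, then $\kappa\le3$, and they agree up to a factor depending only on $\h$.

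\section{Conclusion}
Vanilla Adam with any fixed $\epsilon$ can be scheduled to attain the rate $K^{-\theta}$ for all tail and H\"older indices, and no zero-respecting method has a better exponent. The optimal schedule uses $\p$ and $\h$ and restarts the moments, and its constants grow polynomially in $\sigma/\epsilon$. As in the Lipschitz smooth case, the lower bound uses a dimension that grows with $K$. We do not know whether a monotone schedule with fixed $\epsilon$ can attain $\theta$ for all $(\h,\p)$, and we have not extended the lower bound beyond zero-respecting methods.

\appendix
\section{Proof of Theorem \ref{thm:restart}}\label{app:restart}
Until the proof of the corollary, $C$ denotes an absolute constant that may change from line to line. The two lemmas concern a single block that satisfies \eqref{eq:delta}. We drop the index $t$, number the steps of the block $1,\dots,n$, and condition all expectations on the samples drawn before the block. Put
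\begin{gather*}
\bm a:=\nabla f(\x_1),\qquad a:=\|\bm a\|,\qquad B:=B_0+a,\qquad\lambda:=\tau B,\\
U:=\frac1\gamma\sum_{j=1}^n\|\x_{j+1}-\x_j\|,\qquad R:=L(\gamma U)^{\h}.
\end{gather*}
Then $\|\nabla f-\bm a\|\le R$ on the convex hull of $\x_1,\dots,\x_{n+1}$. The first inequality in \eqref{eq:delta} gives
\begin{equation}\label{eq:R}
R\le\delta^{1-\h}(U/32)^{\h}\le\max\{\delta,U/32\}.
\end{equation}

Both momentum parameters vanish at the first step of the run, so both bias corrections equal one. Within the block, $\sum_j\alpha_j=\epsilon\gamma$ and
\[
\hat{\bm m}_j=\frac1j\sum_{l=1}^j\g_l,\qquad
\hat v_{j,i}=(1-\tau^{-2})^{j-1}g_{1,i}^2+\tau^{-2}\sum_{l=2}^j(1-\tau^{-2})^{j-l}g_{l,i}^2 .
\]
Since $\tau^2\ge n$, each power of $1-\tau^{-2}$ in this formula is at least $1/4$. Therefore the diagonal entries of $H_j$ satisfy
\begin{equation}\label{eq:H}
\epsilon+\frac1{2\tau}\Big(\sum_{l\le j}g_{l,i}^2\Big)^{1/2}\le H_{j,i}\le\bar H:=\epsilon+\|\g_1\|+\frac1\tau\Big(\sum_{l\le n}\|\g_l\|^2\Big)^{1/2}.
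\end{equation}
In particular $\|H_j^{-1}\hat{\bm m}_j\|\le2\tau\sqrt d$, so each iterate of the run is a bounded random vector.

\begin{lemma}\label{lem:noise}
There are random vectors $\bm S_1,\dots,\bm S_n$ such that $\|\hat{\bm m}_j-\bm a-\bm S_j/j\|\le R$ and
\[
\E[\langle\bm S_j,H_j^{-1}\bm S_j\rangle]\le\frac{Cj\sigma^{\p}\lambda^{2-\p}}{\epsilon},\qquad
\E[\|H_j^{-1}\bm S_j\|^4]\le\frac{Cdj\sigma^{\p}\lambda^{4-\p}}{\epsilon^4}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:noise}]
Fix $j$ and a coordinate $i$, and abbreviate $g_l=g_{l,i}$, $z_l=z_{l,i}$ and $H=H_{j,i}$. Let $I_l$ be the indicator of $|z_l|>\lambda$. Define
\[
(w_l,o_l):=\begin{cases}(z_l,\ 0)&\text{if }I_l=0,\\
\big(-a_i,\ \operatorname{sign}(g_l)\min\{|g_l|,|a_i+z_l|\}\big)&\text{if }I_l=1,\end{cases}
\]
and put $W:=\sum_{l\le j}w_l$, $V:=\sum_{l\le j}o_l$ and $S_{j,i}:=W+V$. The residual $g_l-a_i-w_l-o_l$ equals $\partial_if(\x_l)-a_i$ if $I_l=0$. If $I_l=1$, its absolute value is $(|g_l|-|a_i+z_l|)_+\le|\partial_if(\x_l)-a_i|$. Thus each residual vector has norm at most $R$, and averaging over $l$ proves the first claim. Since $|a_i|\le\lambda$, we also have
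\[
|w_l|\le\min\{|z_l|,\lambda\},\qquad|w_l-z_l|\le2I_l|z_l|,\qquad|o_l|\le\min\{|g_l|,2I_l|z_l|\}.
\]

Let $q_l:=\E_l[|z_l|^{\p}]/\lambda^{\p}$ and $\mu_i:=\sum_{l\le j}\E[q_l]$. Condition \ref{c5} and $\tau^{\p}\ge n$ yield $q_l\le1/n$ and $\sum_i\mu_i\le j\sigma^{\p}/\lambda^{\p}$. Using \ref{c4} for the last inequality, we have
\[
\E_l[I_l]\le q_l,\qquad\E_l[I_l|z_l|]\le\lambda q_l,\qquad\E_l[w_l^2]\le\lambda^2q_l,\qquad|\E_l[w_l]|\le2\lambda q_l .
\]

We first estimate $W$. For martingale differences $X_l$, Rosenthal's inequality \citep[Theorem 2.12]{hall} states that
\[
\E\Big[\Big(\sum_lX_l\Big)^4\Big]\le C\,\E\Big[\Big(\sum_l\E_l[X_l^2]\Big)^2\Big]+C\sum_l\E[X_l^4].
\]
Take $X_l=w_l-\E_l[w_l]$, so that $|X_l|\le2\lambda$, $\E_l[X_l^2]\le\lambda^2q_l$ and $|W-\sum_lX_l|\le2\lambda\sum_lq_l$. Since $\sum_lq_l\le1$, orthogonality and Rosenthal's inequality give
\[
\E[W^2]\le C\lambda^2\mu_i,\qquad\E[W^4]\le C\lambda^4\mu_i .
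\]

To estimate $V$, let $N:=\sum_{l\le j}I_l$ and $M:=\sum_{l\le j}I_l|z_l|$. The Cauchy--Schwarz inequality gives $V^2\le N\sum_lo_l^2$, and \eqref{eq:H} gives $(\sum_lo_l^2)^{1/2}\le\min\{2\tau H,2M\}$. Hence
\[
V^2/H\le4\tau NM,\qquad V^4/H^4\le16\tau^4N^2 .
\]
Expand $NM$ and $N^2$ as double sums. In each off-diagonal term, condition on the past of the later index and use $\E_l[I_l]\le1/n$ or $\E_l[I_l|z_l|]\le\lambda/n$. This yields
\[
\E[NM]\le2\E[M]+\lambda\E[N]\le3\lambda\mu_i,\qquad\E[N^2]\le3\E[N]\le3\mu_i .
\]
Together with $H\ge\epsilon$ and $\tau\le\lambda/\epsilon$, these estimates show that $\E[S_{j,i}^2/H]\le C\lambda^2\mu_i/\epsilon$ and $\E[S_{j,i}^4/H^4]\le C\lambda^4\mu_i/\epsilon^4$. Summing over $i$ and using $\|\cdot\|^4\le d\|\cdot\|_4^4$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:block}
If the absolute constant $c$ is small enough, then $D:=f(\x_{n+1})-f(\x_1)$ satisfies
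\begin{align}
\E[D]&\le-\frac{\epsilon\gamma a^2}{12B}-\frac38\gamma\E[U^2]+C\gamma\delta^2,\label{eq:first}\\
\E[D^2]&\le\frac12\big(f(\x_1)-f_\star+32\gamma\delta^2\big)\gamma\E[U^2]+Cd\gamma^2\delta^2\zeta^2(B/B_0)^3.\label{eq:second}
\end{align}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:block}]
Define
\[
Z:=\sum_{j=1}^n\frac{\alpha_j}{j^2}\langle\bm S_j,H_j^{-1}\bm S_j\rangle,\qquad
Y:=\frac1\gamma\sum_{j=1}^n\frac{\alpha_j}{j}\|H_j^{-1}\bm S_j\|=\frac{2\epsilon}{n(n+1)}\sum_{j=1}^n\|H_j^{-1}\bm S_j\|.
\]
From $\sigma^{\p}B^{2-\p}\le B_0B$ and \eqref{eq:delta}, we get $\sigma^{\p}\lambda^{2-\p}/n\le\delta^2B/B_0$. Also $\lambda/n=\zeta B/B_0$. Lemma \ref{lem:noise} and Minkowski's inequality therefore give
\begin{equation}\label{eq:ZY}
\E[Z]\le C\gamma\delta^2\frac B{B_0},\qquad
\E[Y^4]\le\frac{Cd\sigma^{\p}\lambda^{4-\p}}{n^3}\le Cd\delta^2\zeta^2\Big(\frac B{B_0}\Big)^3 .
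\end{equation}

\emph{Proof of \eqref{eq:first}.} Write $\|\bm u\|_{(j)}^2:=\langle\bm u,H_j^{-1}\bm u\rangle$. By the mean value theorem,
\[
D\le-\sum_j\alpha_j\langle\bm a,H_j^{-1}\hat{\bm m}_j\rangle+\gamma RU
=\frac12\sum_j\alpha_j\big(\|\hat{\bm m}_j-\bm a\|_{(j)}^2-\|\bm a\|_{(j)}^2-\|\hat{\bm m}_j\|_{(j)}^2\big)+\gamma RU .
\]
Lemma \ref{lem:noise} gives $\frac12\sum_j\alpha_j\|\hat{\bm m}_j-\bm a\|_{(j)}^2\le Z+\gamma R^2$. By \eqref{eq:H}, $\sum_j\alpha_j\|\bm a\|_{(j)}^2\ge\epsilon\gamma a^2/\bar H$. By the Cauchy--Schwarz inequality,
\[
\sum_j\alpha_j\|\hat{\bm m}_j\|_{(j)}^2\ge\epsilon\sum_j\alpha_j\|H_j^{-1}\hat{\bm m}_j\|^2\ge\gamma U^2.
\]
Finally, \eqref{eq:R} implies $R^2+RU\le33\max\{\delta,U/32\}^2\le33\delta^2+U^2/16$. Hence
\begin{equation}\label{eq:path}
D\le-\frac{\epsilon\gamma a^2}{2\bar H}-\frac7{16}\gamma U^2+33\gamma\delta^2+Z .
\end{equation}

The restart ensures that $\bar H$ contains no sample from an earlier block. Since $\tau^2\ge n$,
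\[
\bar H\le\epsilon+2a+R+\|\z_1\|+\frac1\tau\Big(\sum_{l\le n}\|\z_l\|^{\p}\Big)^{1/\p}.
\]
Using $\tau^{\p}\ge n$, $\delta\le\epsilon$ and \eqref{eq:R}, we obtain $\E[\bar H]\le2B+\E[U]/32$. If $\E[U]\le32B$, Jensen's inequality gives $\E[1/\bar H]\ge1/(3B)$. Otherwise $\E[U^2]/16\ge B^2\ge\epsilon a^2/B$. In both cases, \eqref{eq:ZY} and \eqref{eq:path} yield
\[
\E[D]\le-\frac{\epsilon\gamma a^2}{6B}-\frac38\gamma\E[U^2]+C_1\gamma\delta^2\frac B{B_0},
\]
where $C_1$ is an absolute constant independent of $c\le1$. If $a\le B_0$, the last term is at most $2C_1\gamma\delta^2$. If $a>B_0$, then $B\le4a^2/B$, and $\delta^2/B_0\le c^2\epsilon$ shows that the last term is at most $4C_1c^2\epsilon\gamma a^2/B$. Choosing $c^2\le1/(48C_1)$ proves \eqref{eq:first}.

\emph{Proof of \eqref{eq:second}.} We have $|D|\le\gamma(a+R)U$, and Lemma \ref{lem:noise} gives $U\le a+R+Y$. Suppose that $R>\max\{a,\delta\}$. Then $a<R\le U/32$ by \eqref{eq:R}, so $U\le2Y$ and $(a+R)U\le U^2/16\le Y^2$. Combining this with the opposite case, we get
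\[
D^2\le4\gamma^2\max\{a,\delta\}^2U^2+\gamma^2Y^4 .
\]
If $a\ge2\delta$, then \eqref{eq:self} and \eqref{eq:delta} give $f(\x_1)-f_\star\ge(a/2)^2\delta^{(1-\h)/\h}L^{-1/\h}\ge8\gamma a^2$. Thus, for every value of $a$,
\[
4\gamma\max\{a,\delta\}^2\le\tfrac12\big(f(\x_1)-f_\star+32\gamma\delta^2\big).
\]
Now \eqref{eq:second} follows from \eqref{eq:ZY}.
\end{proof}

\begin{proof}[Proof of \ref{t1}]
We restore the block index. Let $\y_t$ be the first iterate of block $t$, so that $a_t=\|\nabla f(\y_t)\|$, and let $\E^{(t)}$ denote expectation conditional on the earlier blocks. Put $P_t:=f(\y_t)-f_\star+32\Gamma$. Expanding $P_{t+1}^2=(P_t+D_t)^2$ and applying Lemma \ref{lem:block} with $\gamma_t\delta_t^2\le\Gamma$, we find
\[
\E^{(t)}[P_{t+1}^2]\le P_t^2-\gamma_tP_t\Big(\frac{\epsilon a_t^2}{6B_t}+\frac14\E^{(t)}[U_t^2]\Big)+C\gamma_t\delta_t^2P_t+Cd\gamma_t^2\delta_t^2\zeta_t^2\Big(\frac{B_t}{B_0}\Big)^3 .
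\]
By \eqref{eq:self}, $a_t\le2(LP_t^{\h})^{1/(1+\h)}$. Since $P_t\ge\Gamma$ and $\h/(1+\h)\le1/2$, it follows that
\begin{equation}\label{eq:B}
B_t\le2\epsilon\kappa(P_t/\Gamma)^{1/2}.
\end{equation}
Hence $\epsilon P_t/B_t\ge\Gamma/(2\kappa)$ and $(B_t/B_0)^3\le8\kappa^3P_t^2/\Gamma^2$. We obtain
\[
\E[P_{t+1}^2]\le(1+\omega_t)\E[P_t^2]-\frac{\Gamma\gamma_t}{12\kappa}\E[a_t^2+U_t^2],\qquad
\omega_t:=C\Big(\frac{\gamma_t\delta_t^2}{\Gamma}+\frac{d\kappa^3\gamma_t^2\delta_t^2\zeta_t^2}{\Gamma^2}\Big).
\]
By \eqref{eq:Gamma}, $P_1\le33\Gamma$ and $\sum_{t\le T}\omega_t\le C$. Iterating the inequality and then summing it gives
\begin{equation}\label{eq:energy}
\max_{t\le T+1}\E[P_t^2]\le C\Gamma^2,\qquad\sum_{t=1}^T\gamma_t\E[a_t^2+U_t^2]\le C\kappa\Gamma .
\end{equation}
The claim follows because $\|\nabla f(\x_k)\|\le a_t+R_t\le a_t+\delta_t+U_t$ for $k\in\mathcal K_t$.

Under \ref{c3} we have $B_t\le B_0+G$. Summing \eqref{eq:first}, whose proof does not use \ref{c1}, then gives the second bound in \eqref{eq:energy} with $\kappa=(B_0+G)/\epsilon$. This proves the remark after the theorem.
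\end{proof}

\begin{proof}[Proof of \ref{t2}]
Let \eqref{eq:delta} hold for $t\ge t_0$. Then $(\gamma_t)$ is bounded and $\zeta_t\le B_0$, so both series in \eqref{eq:Gamma} converge. The variable $f(\y_{t_0})$ is bounded by a constant. Starting the preceding proof at $t_0$, we obtain \eqref{eq:energy} for the blocks $t\ge t_0$, with one $\Gamma$ valid for all $T$. This proves the first claim. It also shows that $\sum_t\gamma_t(a_t^2+U_t^2)<\infty$ almost surely.

Fix such an outcome. Then $\liminf_ta_t=0$, and we use a standard crossing argument \citep[cf.][]{bertsekas}. Suppose that $a_t>2b>0$ for infinitely many $t$. For each such $t$, let $t'>t$ be the first index with $a_{t'}<b$. Then
\[
(b/L)^{1/\h}\le\|\y_{t'}-\y_t\|\le\sum_{s=t}^{t'-1}\gamma_sU_s\le\frac1{2b}\sum_{s\ge t}\gamma_s(a_s^2+U_s^2).
\]
The right side tends to zero, a contradiction. Thus $a_t\to0$ almost surely. By \eqref{eq:B} and \eqref{eq:energy}, $\sup_t\E[a_t^4]<\infty$, so also $\E[a_t^2]\to0$. Since $(\gamma_t)$ is bounded, $(\gamma_tU_t)^2\to0$ almost surely and in mean. The same holds for $R_t^2=L^2(\gamma_tU_t)^{2\h}$ by Jensen's inequality. The bound $\|\nabla f(\x_k)\|\le a_t+R_t$ on $\mathcal K_t$ finishes the proof.
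\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:restart}]
When $\tau_t=n_t^{1/\p}$, the second inequality in \eqref{eq:delta} reads $\zeta_t=B_0n_t^{-(\p-1)/\p}\le\delta_t$.

(i) Condition \eqref{eq:delta} holds with $\delta_t=\delta$. From $K=T_0(B_0/\delta)^{\p/(\p-1)}$ we get $T_0/2\le K/n\le T_0$, so $T:=\lceil K/n\rceil\le2T_0$. Since $\gamma\delta^2=\Delta/(32T_0)$ and $T_0\ge d\kappa^3$, the choice $\Gamma=\Delta$ satisfies \eqref{eq:Gamma}. By \ref{t1}, the average is at most $nC\kappa\Delta/(K\gamma)\le64C\kappa\delta^2$.

(ii) For a large constant $A$, the numbers $\delta_t=Au_t^{-\h/(1+\h)}$ satisfy \eqref{eq:delta} for all large $t$, and $\gamma_t\delta_t^2=\gamma_0A^2/u_t$ is summable. Let $\mathcal K_T$ contain $K$. Then $T\le K\le Tn_T\le2u_T^{2\h/((1+\h)\theta)}$, and therefore
\[
\sum_{t\le T}\gamma_t\ge T\gamma_T=\frac{\gamma_0u_T^{2\h/(1+\h)}}{\log^2(T+2)}\ge\frac{\gamma_0(K/2)^{\theta}}{\log^2(K+2)}.
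\]
The points $\y_1,\dots,\y_T$ are among $\x_1,\dots,\x_K$, so \ref{t2} gives the rate.

(iii) Apply \ref{t2} with $\delta_t=t^{-r}$, where $0<r<\min\{\h,(\p-1)/2\}$.
\end{proof}

\section{Proof of Theorem \ref{thm:mono}}\label{app:mono}
\begin{proof}[Proof of Theorem \ref{thm:mono}]
Here $Q$ denotes a constant independent of $k$ and $K$. Since $\sum_k\rho_k<\infty$ and $\rho_1<1$, the product $\Pi:=\prod_k\beta_{2,k}$ is positive. Unrolling the recursion gives $\hat v_{k,i}=\sum_{j\le k}u_{k,j}g_{j,i}^2$ with deterministic weights $u_{k,j}\in[\Pi\rho_j,\rho_j/\rho_1]$. As $(\rho_j)$ is nonincreasing, $\|H_k^{-1}\g_j\|\le Q/\sqrt{\rho_k}$ for all $j\le k$. Moreover, $\hat{\bm m}_k$ is a convex combination of $\g_1,\dots,\g_k$ in which $\g_k$ has weight at least $1-\beta_{1,k}$. With $X_k:=\sqrt{\rho_k}\|\g_k\|$, we obtain
\begin{equation}\label{eq:step}
\alpha_k\|H_k^{-1}(\hat{\bm m}_k-\g_k)\|\le Qs_k\beta_{1,k},\qquad
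\|\x_{k+1}-\x_k\|\le Qs_k\big(\min\{1,X_k\}+\beta_{1,k}\big).
\end{equation}
Conditions \ref{c3} and \ref{c5} give $\E_k[X_k^q]\le Q\rho_k^{q/2}$ for $1\le q\le\p$.

Let $\tilde H_k$ be $H_k$ with the term $j=k$ omitted from $\hat{\bm v}_k$. It does not depend on $\xi_k$, and $\|H_k^{-1}-\tilde H_k^{-1}\|_{\op}\le Q\min\{1,X_k\}$. Thus $\alpha_k\|(H_k^{-1}-\tilde H_k^{-1})\g_k\|\le Qs_kX_k^{\p}$. Put $P_k:=f(\x_k)-f_\star$. Inserting these estimates into
\[
P_{k+1}\le P_k+\langle\nabla f(\x_k),\x_{k+1}-\x_k\rangle+L\|\x_{k+1}-\x_k\|^{1+\h}
\]
and using \ref{c3}, \ref{c4} and $\min\{1,X_k\}^{1+\h}\le X_k^{\min\{\p,1+\h\}}$, we get
\[
\E_k[P_{k+1}]\le P_k-\frac{\alpha_k\|\nabla f(\x_k)\|^2}{\|\tilde H_k\|_{\op}}+Q\mathcal E_k,\qquad
P_{k+1}\le P_k+Q(s_k+s_k^{1+\h})\quad\text{a.s.}
\]

We cancel the random denominator with the weight $\omega_k:=1+\sum_{j<k}X_j^{\p}$, which does not depend on $\xi_k$. It satisfies $\E[\omega_k]\le Q$ and
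\[
\|\tilde H_k\|_{\op}\le\epsilon+Q\Big(\sum_{j<k}X_j^{\p}\Big)^{1/\p}\le Q\omega_k .
\]
Write $\omega_{k+1}P_{k+1}=\omega_kP_{k+1}+X_k^{\p}P_{k+1}$. Apply the conditional bound to the first term and the almost sure bound to the second. Since $\rho_k^{\p/2}(s_k+s_k^{1+\h})\le\mathcal E_k$, this gives
\[
\E[\omega_{k+1}P_{k+1}]\le(1+Q\rho_k^{\p/2})\E[\omega_kP_k]-Q^{-1}\alpha_k\E[\|\nabla f(\x_k)\|^2]+Q\mathcal E_k .
\]
Divide by $\prod_{j\le k}(1+Q\rho_j^{\p/2})$, which is bounded in $k$, and sum over $k\le K$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mono}]
In both cases $s\p/2>1$, so Theorem \ref{thm:mono} applies. The terms of $\mathcal E_k$ containing $\beta_{1,k}$ are summable, because $s_k$ grows at most polynomially. In the first case, the remaining terms are $\alpha_k\rho_k^{(\p-1)/2}+\alpha_k^{1+\h}=O(1/k)$. In the second case, $s_k$ is constant and they are $O(k^{-r\p})$, which is summable. It remains to divide by $\sum_{k\le K}\alpha_k\ge\alpha_1K^{1-r}$.
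\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
In this appendix, $C$ denotes a constant depending only on $\h$. The hard function runs a smoothed binary search for the first coordinate that is still small. Higher levels of the search work at larger length scales, which keeps the H\"older constant bounded.

\begin{lemma}\label{lem:chain}
There is $C_{\h}$ such that, for every $n=2^J$ with $J\ge0$, some functions $\Phi,\Psi\in C^1(\R^n)$ satisfy:
\begin{enumerate}[label=(\alph*)]
\item $\Phi(\bm0)-\inf\Phi\le C_{\h}n$.
\item $\|\nabla\Phi(\x)-\nabla\Phi(\y)\|\le C_{\h}\|\x-\y\|^{\h}$ for all $\x,\y$.
\item $\|\nabla\Phi(\x)\|\ge1/2$ whenever $x_n=0$.
\item Let $k\ge0$ and $x_i=0$ for all $i>k$. Then $\partial_i\Phi(\x)=-\partial_i\Psi(\x)$ for $i>k$, and both vanish for $i>k+1$.
\item $\|\nabla\Psi(\x)\|_1\le30$ for all $\x$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
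\emph{Construction.} Let $\chi(u)=10u^3-15u^4+6u^5$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. This function is $C^2$, and $\chi'(u)=30u^2(1-u)^2$ on $[0,1]$. Hence $0\le\chi'\le2$ everywhere and $\chi'\ge1$ on $[1/4,3/4]$. Convexity on $[0,1/2]$ and symmetry give $\chi'\ge\min\{\chi,1-\chi\}$. Put $R_m:=2^{m/(1+\h)}$ and
\[
\phi_0(u):=4\chi\Big(\frac{u+2}4\Big),\qquad\phi_m(u):=2R_m\chi\Big(\frac u{2R_m}\Big)\quad(m\ge1).
\]
Then $0\le\phi_m\le4R_m$, $0\le\phi_m'\le2$ and $|\phi_m''|\le C/R_m$. Furthermore, $\phi_0'\ge1$ on $[-1,1]$. For $m\ge1$, we have $\phi_m'\ge1$ on $[R_{m-1},R_m]$ and $\phi_m'(0)=0$. Define recursively
\[
V_l:=\sum_{m<l}V_m+4\sum_{m\le l}R_m+4(l+1)^2R_l\qquad(l\ge0).
\]
The partial sums $\Sigma_l:=\sum_{m\le l}V_m$ obey $\Sigma_l\le2\Sigma_{l-1}+8(l+1)^2R_l$. Since $\sum_l(l+1)^2R_l2^{-l}<\infty$, we have
\begin{equation}\label{eq:V}
V_l\le\Sigma_l\le C2^l=CR_l^{1+\h}.
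\end{equation}

Given $\x\in\R^n$, choose random dyadic intervals $[0,n)=I_J\supset\dots\supset I_0$, where $I_m$ has length $2^m$, as follows. If $I_{m+1}$ has midpoint $i$, then $I_m$ is its right half with probability $\chi(x_i/R_m)$ and its left half otherwise. Each index $i<n$ is the midpoint of exactly one dyadic interval $I(i)$. We say that $i$ has \emph{level} $m$ if $I(i)$ has length $2^{m+1}$. Let $\pi_I(\x)$ be the probability that $I$ is chosen. Let $b_m\in\{0,1\}$ indicate that $I_m$ is a right half, and let $e_m$ be the right endpoint of $I_m$. Writing $\E_{\x}$ for expectation over these choices and $\x_-:=\max\{-\x,\bm0\}$, define
\begin{gather*}
W:=\sum_{m=0}^{J-1}V_mb_m+\sum_{m=0}^J\phi_m(x_{e_m}),\qquad P(\x):=\E_{\x}[W],\\
\Phi(\x):=\frac{\|\x_-\|^{1+\h}}{1+\h}-P(\x),\qquad\Psi(\x):=\E_{\x}[\phi_0(x_{e_0})].
\end{gather*}

(a) By \eqref{eq:V}, $0\le P\le Cn$, which gives the claim.

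(b) The first term of $\Phi$ has gradient $-\|\x_-\|^{\h-1}\x_-$, understood as $\bm0$ when $\x_-=\bm0$. It is $\h$-H\"older with constant at most $4$, because $\x\mapsto\x_-$ is $1$-Lipschitz and, for $\|\bm u\|\ge\|\bm w\|>0$,
\[
\big\|\|\bm u\|^{\h-1}\bm u-\|\bm w\|^{\h-1}\bm w\big\|\le2\|\bm u\|^{\h-1}\|\bm u-\bm w\|\le4\|\bm u-\bm w\|^{\h}.
\]
To treat $P$, let $|\bm u|_l$ be the maximum of $|u_i|$ over indices of level $l$, and put $[\bm u]_m:=\sum_{l=m}^{J-1}(R_m/R_l)|\bm u|_l$. Since $R_m/R_l\le2^{-(l-m)/2}$, Young's convolution inequality gives $\sum_m[\bm u]_m^2\le C\|\bm u\|^2$.

For an interval $I$ of length $2^m$, $\pi_I$ is a product of one transition probability from each level $l\ge m$. Differentiating the level-$l$ factor in direction $\bm u$ replaces a pair of probabilities by a pair with absolute sum at most $C|\bm u|_l/R_l$. Differentiating it again in direction $\bm w$ gives at most $C|\bm u|_l|\bm w|_l/R_l^2$. Using the product rule and summing from the shortest intervals upward, we get
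\[
\sum_{|I|=2^m}|\partial_{\bm u}\pi_I|\le\frac{C[\bm u]_m}{R_m},\qquad
\sum_{|I|=2^m}|\partial_{\bm w}\partial_{\bm u}\pi_I|\le\frac{C[\bm u]_m[\bm w]_m}{R_m^2}.
\]
Take $\|\bm u\|=1$ and $\bm w=\x-\y\ne\bm0$. By \eqref{eq:V}, the derivatives $\partial_{\bm u}$ and $\partial_{\bm w}\partial_{\bm u}$ of $V_m\E_{\x}[b_m]$ are bounded by $CR_m^{\h}$ and $CR_m^{\h-1}[\bm u]_m[\bm w]_m$, respectively. Those of $\E_{\x}[\phi_m(x_{e_m})]$ are bounded by $C$ and $C\|\bm w\|/R_m$. Consequently,
\[
|\partial_{\bm u}P(\x)-\partial_{\bm u}P(\y)|\le C\sum_{R_m\le\|\bm w\|}R_m^{\h}+C\|\bm w\|^{\h-1}\sum_{R_m>\|\bm w\|}[\bm u]_m[\bm w]_m+C\sum_m\Big(\frac{\|\bm w\|}{R_m}\Big)^{\h}.
\]
The first and third sums are geometric, and the second is at most $C\|\bm w\|$ by the Cauchy--Schwarz inequality. The right side is therefore at most $C\|\bm w\|^{\h}$.

(c) Let $\partial_iW\ge0$ denote the derivative of $W$ with the intervals held fixed. Then $\partial_nP=\E_{\x}[\partial_nW]$, and for $i<n$ of level $l$,
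\begin{equation}\label{eq:dP}
\partial_iP=\E_{\x}[\partial_iW]+\pi_{I(i)}\,\chi'(x_i/R_l)\,\frac{W^+-W^-}{R_l}.
\end{equation}
Here $W^+$ and $W^-$ are the means of $W$ when the search continues from the right and left halves of $I(i)$. The terms of $W$ with $m>l$ agree in the two cases. Hence
\[
W^+-W^-\ge V_l-\sum_{m<l}V_m-4\sum_{m\le l}R_m=4(l+1)^2R_l .
\]
In particular, both vectors in $-\nabla\Phi=\nabla P+\|\x_-\|^{\h-1}\x_-$ have nonnegative entries.

Suppose that $x_n=0$ and $\|\nabla\Phi(\x)\|<1/2$. Then $x_i>-1$ and $\partial_iP<1/2$ for all $i$. Consider the path that always takes a half of conditional probability at least $1/2$. If its level-$l$ midpoint is $i$, the random search first leaves the path there with probability
\[
\pi_{I(i)}\min\{\chi,1-\chi\}(x_i/R_l)\le\pi_{I(i)}\chi'(x_i/R_l)\le\frac{\partial_iP}{4(l+1)^2}\le\frac1{8(l+1)^2}.
\]
These bounds sum to less than $1/4$, so the search follows the whole path with probability at least $3/4$.

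Let $[i-1,i)$ be the last interval of the path. If $i=n$, then $\partial_iW\ge\phi_0'(0)\ge1$ on the path. Otherwise, let $l$ be the level of $i$. The path takes the left half of $I(i)$, so $x_i<R_l$, and it has $e_0=\dots=e_l=i$. The intervals $[-1,1],[R_0,R_1],\dots,[R_{l-1},R_l]$ cover $(-1,R_l)$. Hence $\phi_m'(x_i)\ge1$ for some $m\le l$, and again $\partial_iW\ge1$ on the path. In both cases $\partial_iP\ge3/4$, a contradiction.

(d) Let $i>k$. Since $\chi'(0)=0$ and $\phi_m'(0)=0$ for $m\ge1$, we have
\[
-\partial_i\Phi(\x)=\partial_i\Psi(\x)=\phi_0'(0)\,\pi_{[i-1,i)}(\x).
\]
If $i>k+1$, reaching $[i-1,i)$ requires taking the right half of $I(i-1)$, which has probability $\chi(0)=0$.

(e) Apply \eqref{eq:dP} with $\phi_0(x_{e_0})\in[0,4]$ in place of $W$. The probabilities $\pi_{I(i)}$ sum to one on each level, so $\|\nabla\Psi\|_1\le2+8\sum_lR_l^{-1}\le2+8/(1-2^{-1/2})\le30$.
\end{proof}

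\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose $n=2^J$ with $d/2<n\le d$, and regard $\Phi$ and $\Psi$ as functions of the first $n$ coordinates of $\R^d$. For a small constant $c'>0$ depending only on $\h$, put
\[
b:=c'\min\Big\{\Big(\frac{\Delta L^{1/\h}}d\Big)^{\frac{\h}{1+\h}},\ \sigma\Big(\frac dK\Big)^{\frac{\p-1}{\p}}\Big\},\qquad
s:=\Big(\frac{C_{\h}b}L\Big)^{1/\h},\qquad q:=\min\Big\{1,\frac d{4K}\Big\}.
\]
As in \citet{arjevani}, we hide the next coordinate behind a Bernoulli variable $\xi$ with mean $q$. Define
\[
F(\x;\xi):=bs\big\{\Phi(\x/s)+(1-\xi/q)\Psi(\x/s)\big\},\qquad\text{so that}\qquad f(\x)=bs\,\Phi(\x/s).
\]
Condition \ref{c4} is immediate, and \ref{c2} follows from Lemma \ref{lem:chain}(b). By (a), $f(\bm0)-\inf f\le C_{\h}bsd\le(C_{\h}c')^{(1+\h)/\h}\Delta$, so \ref{c1} holds if $c'\le1/C_{\h}$. When $q=1$ there is no noise. When $q<1$, (e) gives
\[
\E_k[\|\z_k\|_{\p}^{\p}]\le(30b)^{\p}\,\E[|1-\xi/q|^{\p}]\le2(30b)^{\p}q^{1-\p}\le\sigma^{\p},
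\]
provided $c'\le1/120$. Thus \ref{c5} holds.

Suppose a query point is supported on the first $k$ coordinates. By (d), the stochastic gradient is supported on the first $k$ coordinates if $\xi=0$, and on the first $k+1$ if $\xi=1$. A zero-respecting method therefore keeps the $n$-th coordinate of $\x_1,\dots,\x_K$ at zero unless $\sum_{k\le K}\xi_k\ge n$. By Markov's inequality, this event has probability at most $qK/n\le1/2$. On its complement, (c) gives $\min_{k\le K}\|\nabla f(\x_k)\|\ge b/2$. The expectation in the theorem is thus at least $b^2/8$.
\end{proof}
\end{document}
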